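# Bounded-Delay Monitoring of All (Co)safe LTL Formulas via Trace-Checking

Claude

*Autonomous unpublished manuscript*

## Abstract

A monitor for a cosafe (resp., safe) formula of Linear Temporal Logic (LTL) must recognize when the observed trace guarantees satisfaction (resp., violation). For a formula of size $n$, the general methods either build a doubly exponential automaton or spend exponential time on each event. Brunello, Geatti, Montanari, and Saccomanno showed that evaluating the formula on the trace is enough when the formula is *intentionally* (co)safe. For other formulas, this evaluation may never produce the verdict.

We remove the intentionality hypothesis, at the price of a delay that depends on the formula alone. Every (co)safe formula of LTL with past can be checked on a trace of length $t$ in time $O(n^2t)$, with a verdict that is at most $2^{O(n^2)}$ events late. If no future modality occurs under a past one, the time is $O(nt)$ and the delay is $2^{O(n)}$. For the latter formulas, which include all pure future (co)safe ones, we also give an *online* monitor with delay $2^{O(n)}$ and total time $O(n^6t\log t)$, preprocessing included.

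Under the Strong Exponential Time Hypothesis, exponential time per event becomes necessary if the delay is made subexponential. With delay $2^{O(n)}$, it also becomes necessary if the amortized bound is replaced by a worst-case one, or if the opposite verdict is requested.

## 1 Introduction

Runtime verification judges a system by the execution that it is currently producing. Its basic tool is the *monitor*, which reads the execution one event at a time and announces when a specification has become certain to hold or to fail (Bauer, Leucker, and Schallhart 2011). Monitors are especially suited to *cosafety* properties, whose satisfaction is always settled by a finite *good prefix*, and to *safety* properties, whose violation is always settled by a finite *bad prefix*.

For LTL specifications, recognizing these prefixes is expensive. The problem is PSPACE-complete (Bauer, Küster, and Vegliach 2013), and a deterministic automaton for it may need doubly exponentially many states (Kupferman and Vardi 2001). One can simulate a nondeterministic automaton instead (d'Amorim and Roşu 2005), but then each event may cost exponential time. Recent work on finite traces replaces the automaton by formula progression and repeated satisfiability checks (Winkler et al. 2026).

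*Trace-checking*, that is, evaluating the formula directly on the trace, is much cheaper. It detects the *informative* prefixes of Kupferman and Vardi (2001), on which the monitors of Geilen (2001) are also based. Brunello et al. (2025) proved that it is exact for *intentionally* cosafe formulas, all of whose good prefixes are informative, and dually for safety. For syntactically cosafe formulas, it may be late, but it eventually gives the verdict.

In general, however, it can fail altogether. For instance, $\mathsf Fq\land(\mathsf{GF}p\lor\mathsf{FG}\neg p)$ is cosafe and has no informative prefix. Kupferman and Vardi call such formulas *pathological*. The fine automata of Kupferman and Lampert (2006) cover them by allowing late verdicts, but these automata are nondeterministic and of exponential size.

We ask whether *every* (co)safe formula can be monitored at about the cost of trace-checking, if the verdict may be late by a number of events that does not depend on the trace. Late verdicts are familiar from the asynchronous monitors of Roşu and Havelund (2005). A bounded delay pays for a bounded amount of extra work, but it cannot pay for exponential work on every event. To our knowledge, no earlier method combines a singly exponential delay with an amortized cost per event that is polynomial in the formula, for all pure future (co)safe formulas.

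We obtain three groups of results. Below, $n$ is the size of the formula and $t$ is the length of the trace.

First, we prove that pure future cosafe formulas have *worst-case continuations*. Every window of $n4^n$ events can be closed into a loop that is at least as unfavorable as any continuation of the window, whatever came before it. One trace-check thus replaces the quantification over all futures. This gives an offline monitor with time $O(nt)$ and delay $2^{O(n)}$. For cosafe formulas with arbitrarily nested past modalities, $O(n)$ trace-checks suffice, with delay $2^{O(n^2)}$.

Second, we give an online monitor with delay $2^{O(n)}$ and amortized time $O(n^6\log t)$ per event. It applies to every cosafe formula in which no future modality occurs under a past one. For pure future formulas, a variant with delay $2^{\mathrm{poly}(n)}$ uses only $\mathrm{poly}(n,\log t)$ bits besides the stored trace, so it never holds an automaton in memory.

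Third, assuming the Strong Exponential Time Hypothesis (SETH), we show that this result needs the exponential delay, the amortization, and the cosafety assumption. Amortization is needed even for intentionally cosafe formulas.

Section 2 fixes the notation. Sections 3 and 4 present the offline and the online monitors, and Section 5 gives the lower bounds. Section 6 discusses what remains open. Proofs are collected in Appendix A.

## 2 Background

### 2.1 Linear Temporal Logic

Formulas are built from atomic propositions using $\neg$, $\land$, the future modalities $\mathsf X$ and $\mathsf U$, and the past modalities $\mathsf Y$ and $\mathsf S$. They have their usual semantics on infinite words, and the other connectives and modalities are abbreviations. Throughout, $n$ is the size of the formula $\phi$, and $\Sigma=2^{AP}$, where $AP$ is the set of propositions occurring in $\phi$. We write $w\models\phi$ if $\phi$ holds at position $0$ of $w\in\Sigma^\omega$.

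A formula is *pure future* (resp., *pure past*) if it has no past (resp., future) modality. It is *stratified* if no future modality occurs in the scope of a past one. Pure future formulas are stratified, and so are the fragments $\mathsf{F(pLTL)}$ and $\mathsf{G(pLTL)}$ studied by Brunello et al.

We use the following classical facts (Sistla and Clarke 1985; Lichtenstein, Pnueli, and Zuck 1985; Vardi and Wolper 1994).

**Proposition 1.** *For a formula with $O(n)$ distinct subformulas, an equivalent nondeterministic Büchi automaton with $2^{O(n)}$ states can be built in time $2^{O(n)}$. Satisfiability can be decided in time $2^{O(n)}$, and also in polynomial space.*

### 2.2 Safety and cosafety properties

**Definition 1.** A word $u\in\Sigma^*$ is *good* for $\phi$ if $uw\models\phi$ for all $w\in\Sigma^\omega$. The formula $\phi$ is *cosafe* if each of its models has a good prefix. It is *safe* if $\neg\phi$ is cosafe.

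These notions are semantic. Every extension of a good word is good. The bad prefixes of $\phi$ are the good prefixes of $\neg\phi$, so each of our results on cosafe formulas and the verdict $\top$ has a dual on safe formulas and the verdict $\bot$.

Formulas built from literals using $\land,\lor,\mathsf X,\mathsf U$ are cosafe, and are called *syntactically cosafe*. A nonempty finite word is *informative* for such a formula if it satisfies the formula with all witnesses for $\mathsf X$ and $\mathsf U$ inside the word. The formula is *intentionally cosafe* if all its nonempty good prefixes are informative. We need these last two notions only in this special case.

### 2.3 Monitoring

**Definition 2.** A *monitor for $\phi$ with delay $d$* assigns $\top$ or $?$ to each finite trace $\sigma$, so that:

1. if the verdict is $\top$, then $\sigma$ is good;
2. if $\sigma=ux$, where $u$ is good and $|x|\ge d$, then the verdict is $\top$.

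An *offline* monitor receives $\phi$ and $\sigma$ and computes one verdict. An *online* monitor receives $\phi$ and then the events one by one, and outputs a verdict after each. It may reread earlier events.

All algorithms are deterministic and run on a RAM with words of $O(n+\log t)$ bits. Our upper bounds include all preprocessing of $\phi$.

## 3 Trace-checking without intentionality

In this section, we show that a long enough window of the trace reveals which continuations have to be tested.

### 3.1 Worst-case continuations

Let $\phi$ be pure future. The *type* $\mathrm{tp}(w)$ of an infinite word $w$ is the set of subformulas of $\phi$ that $w$ satisfies. Let $Q$ be the set of all types of infinite words, so that $|Q|\le2^n$. Let $V=\{q\in Q:\phi\notin q\}$ be the set of *violating* types.

By the expansion laws of LTL, $\mathrm{tp}(aw)$ is computable from the letter $a$ and $\mathrm{tp}(w)$ in time $O(n)$. We can therefore define
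$$u\cdot\mathrm{tp}(w)=\mathrm{tp}(uw).$$
Computing $u\cdot q$ is one backward trace-check, and takes time $O(n|u|)$. The word $u$ is good iff $(u\cdot Q)\cap V=\emptyset$. Testing this directly takes up to $2^n$ trace-checks.

**Definition 3.** For $p,q\in Q$, let $p\preceq q$ if $u\cdot p\in V$ implies $u\cdot q\in V$ for all $u\in\Sigma^*$. A type $z$ is a *worst-case type* for $x\in\Sigma^*$ if $x\cdot q\preceq z$ for all $q\in Q$.

The relation $\preceq$ is a preorder, $V$ is upward closed, and every map $q\mapsto u\cdot q$ is monotone. If $z$ is a worst-case type for $x$, then, for all $u$,
$$u\text{ is good}\ \Longrightarrow\ u\cdot z\notin V\ \Longrightarrow\ ux\text{ is good}.\tag{1}$$

Worst-case types need not exist (Proposition 2). We show that cosafety forces them to exist for all long windows. A *lasso of $x$* is a word $\alpha\beta^\omega$ such that $\beta$ is nonempty and $\alpha\beta$ is a prefix of $x$.

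**Lemma 1.** *Let $\phi$ be cosafe and pure future, and let $y=y'y''$ with $|y''|=4^n$. Any two types in $y\cdot Q$ have a common upper bound in $y'\cdot Q$ that is the type of a lasso of $y$.*

Intuitively, two continuations can be merged into one by giving up the last $4^n$ letters of the window. The result is again a type, so it can be merged further at the same cost. After $n$ rounds, a single type is left.

**Theorem 1.** *Let $\phi$ be cosafe and pure future, and let $|x|=n4^n$. There is a lasso $\lambda$ of $x$ whose type is a worst-case type for $x$. Hence, for all $u\in\Sigma^*$,*
$$u\text{ is good}\ \Longrightarrow\ u\lambda\models\phi\ \Longrightarrow\ ux\text{ is good}.$$
*The set $Q$, the preorder $\preceq$, and a worst-case type for $x$ can be computed in time $2^{O(n)}$.*

The lasso does not depend on $u$. It can thus be chosen without looking at the part of the trace whose length is unbounded.

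**Example.** Consider $\mathsf F(p\land\mathsf Xp)\lor\mathsf F(\neg p\land\mathsf X\neg p)$ and the window $x=\{p\}\,\emptyset\,\{p\}\,\emptyset\cdots$. A lasso whose loop has odd length satisfies the formula after every $u$, so it is useless as a test. The lasso $(\{p\}\,\emptyset)^\omega$ satisfies it after $u$ exactly when $ux$ is good.

### 3.2 Offline monitoring of stratified formulas

Pure past subformulas can be evaluated as the events arrive and recorded as extra propositions.

**Lemma 2.** *From a stratified cosafe formula $\phi$, one can compute in linear time a pure future cosafe formula $\hat\phi$ of size $O(n)$ with the following property. There is a length-preserving map $u\mapsto\hat u$, computable online in time $O(n)$ per letter, such that $u$ is good for $\phi$ iff $\hat u$ is good for $\hat\phi$.*

Figure 1 shows the monitor for pure future formulas. Here $D=n4^n$, and $L=2^{O(n)}$ is at least $D$ and bounds the time of the computations in Theorem 1.

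```
monitor(σ, φ):
  if |σ| < L: return ?
  write σ = u x with |x| = D
  z := a worst-case type for x
  if u·z ∉ V: return ⊤
  return ?
```
*Figure 1: Offline monitoring with one trace-check of $u$.*

**Theorem 2.** *Stratified cosafe formulas have an offline monitor with delay $2^{O(n)}$ that runs in time $O(n|\sigma|)$.*

### 3.3 Arbitrary past modalities

When past and future modalities are freely nested, information crosses the boundary between $u$ and its continuation in both directions. A continuation is then no longer described by $n$ bits. Still, only $n$ bits cross the boundary in any one evaluation, and this lets many lassos share a trace-check.

**Lemma 3.** *Let $\phi$ be any formula and let $u$ be nonempty. Consider a list of $K\ge1$ words $\alpha\beta^\omega$ with $|\alpha\beta|\le D$, possibly with repetitions. In time $O(n|u|)+K\cdot\mathrm{poly}(n,D)$, one can compute a sublist of at least $K/2^n$ entries $\lambda$ such that $\phi$ has the same truth value on all the words $u\lambda$, together with that value.*

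We apply the lemma to lassos that each stand for $n$ candidate violations. A single trace-check then either finds a violation or rules out half of the candidates. This counting step is the covering argument of Fortnow and Santhanam (2011), in the form for protocols due to Dell and van Melkebeek (2014).

**Theorem 3.** *Cosafe formulas of LTL with past have an offline monitor with delay $2^{O(n^2)}$ that runs in time $O(n^2|\sigma|)$.*

## 4 Online monitoring in amortized polynomial time

Rerunning the monitor of Figure 1 at regular intervals takes quadratic time. Rerunning it whenever the trace doubles in length makes the delay unbounded. This section establishes the following result, which avoids both problems.

**Theorem 4.** *Stratified cosafe formulas have an online monitor with delay $2^{O(n)}$ that processes the first $t$ events in total time $O(n^6t\log t)$, for every $t\ge2$.*

*For pure future cosafe formulas, the same time bound can be met with delay $2^{\mathrm{poly}(n)}$ and with $\mathrm{poly}(n,\log t)$ bits of memory besides the read-only trace.*

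By Lemma 2, we may assume that $\phi$ is pure future. The construction has three steps:

- *Step 1.* Reduce monitoring to following descending sequences of types.
- *Step 2.* Follow one such sequence with polynomially many trace-checks of the history.
- *Step 3.* Apply Step 2 at all time scales, so that long histories are rarely reread.

### 4.1 Step 1: Descending sequences of types

Let $D=n4^n$. Cut the trace into blocks $y_1,y_2,\dots$ of a length $L\ge D$, to be fixed in Section 4.4. For $i\ge0$, *round $i$* takes place when $y_{i+1}$ has just been read. In that round, we compute a worst-case type $z_i$ for the first $D$ letters of $y_{i+1}$. For $s\le i$, define
$$c(s,i)=y_{s+1}\cdots y_i\cdot z_i .$$
In particular, $c(i,i)=z_i$. The choice of $z_i$ gives $y_{i+1}\cdot z_{i+1}\preceq z_i$. By monotonicity,
$$c(s,s)\succeq c(s,s+1)\succeq c(s,s+2)\succeq\cdots\tag{2}$$

The monitor will output $\top$ from the first round $i$ in which $c(0,i)\notin V$, and $?$ until then. By (1), a verdict $\top$ is correct. If $u$ is a good prefix of the trace, then (1) gives $c(0,i)\notin V$ for $i=\lceil|u|/L\rceil$. This round takes place after fewer than $|u|+2L$ events, so the delay is at most $2L$.

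One could propagate each change of type backward through the blocks. However, $\preceq$ can have exponentially long chains. An example is the cosafe formula saying that a binary register either decreases at some point, or has a limit value at least as large as a number written in the first event. We must therefore avoid following each change.

### 4.2 Step 2: Guarding an upward closed set

Let $m=n+1$, so that $|Q|<2^m$. We write ${\downarrow}e$ for $\{q:q\preceq e\}$, and ${\uparrow}E$ for $\{q:e\preceq q\text{ for some }e\in E\}$.

Let $B\subseteq Q$ be an upward closed set that is accessible only through membership queries. A *guard* for $B$ receives a sequence of requests $c\in Q$. If $c\notin B$, it rejects and stops. Otherwise, it returns an upward closed set $W$ with $c\in W\subseteq B$. The next request $c'$ must then satisfy $c'\preceq c$ and $c'\notin W$.

Thus $W$ is a certificate that remains valid until the descending sequence leaves it. The guard in Figure 2 chooses certificates that last, by querying types that the sequence has not yet reached. Its analysis uses two nested halving arguments, in the spirit of Littlestone (1988).

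```
initially C := Q
on request c:
  1. query c; if c ∉ B, reject and stop
  2. H := { e ⪯ c : |↓e ∩ C| > |C|/2 }
     if H = ∅: C := C ∩ ↓c; go to 2
  3. choose E ⊆ H with |E| ≤ m such that ↑E contains
       every q ∈ Q with |↓q ∩ H| > |H|/2
     query all elements of E
  4. if some e ∈ E is not in B: C := C \ ↓e; go to 2
     return ↑E
```
*Figure 2: A guard for $B$.*

**Lemma 4.** *The procedure in Figure 2 is a guard for $B$. Over its whole execution, it returns at most $m^2$ sets and makes $O(m^3)$ queries. Its remaining work takes time $2^{O(n)}$.*

### 4.3 Step 3: A hierarchy of guards

It remains to notice when the sequence leaves the current certificate. This is the original problem again, with the certificate in place of $V$ and with a shorter history. We solve it recursively, using geometrically growing segments as in the logarithmic method of Bentley and Saxe (1980).

Let $b=2m^2$. In Figure 3, the global variable $i$ is the current round.

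```
Watch(ℓ, s, W):
  if ℓ = 0:
    if z_i ∉ W: return fail
    wait for the next round; return done
  while i < s + b^ℓ:
    r := the largest multiple of b^(ℓ-1) with r ≤ i
    start a new guard for B = { q : y_(s+1)...y_r · q ∈ W }
    repeat
      send the request c(r,i) to the guard
      if it rejects: return fail
      W' := the set that it returns
    until Watch(ℓ-1, r, W') = done
  return done

main:
  wait for round 0
  for ℓ = 0, 1, 2, ...:
    if Watch(ℓ, 0, V) = fail: output ⊤ from now on
```
*Figure 3: The online monitor. It outputs $?$ while waiting for a round.*

**Lemma 5.** *Let $W$ be upward closed and let $s$ be a multiple of $b^\ell$. Suppose that $\mathrm{Watch}(\ell,s,W)$ is called in a round $i_0\in[s,s+b^\ell)$. If $c(s,j)\notin W$ for some $j\in[i_0,s+b^\ell)$, the call returns* fail *in the first such round. Otherwise, it returns* done *on entering round $s+b^\ell$.*

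### 4.4 Complexity of the algorithm

Choose $L=2^{O(n)}$ large enough to bound $D$, the time of the computations in Theorem 1, the internal work of one guard, and the time of one membership test in a certificate.

A guard may restart the level below it up to $m^2$ times. That level handles segments that are $2m^2$ times shorter, so the costs of the restarts form a geometric series.

**Lemma 6.** *The monitor in Figure 3 processes the first $t\ge2$ events in time $O(n^6t\log t)$.*

## 5 Limits of bounded-delay monitoring

We now show that three natural strengthenings of Theorem 4 fail under SETH. This hypothesis (Impagliazzo and Paturi 2001) states that, for each $\delta>0$, there is a clause width for which satisfiability of CNFs with $N$ variables cannot be decided in time $O(2^{(1-\delta)N})$.

For $k\ge2$, define
$$\begin{aligned}
\mathit{one}_j&=\neg\mathit{show}\ \mathsf U\ (\mathit{show}\land p_j),\\
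\mathit{zero}_j&=\neg\mathit{show}\ \mathsf U\ (\mathit{show}\land\neg p_j),\\
\mathit{falsified}&=\textstyle\bigwedge_{j=1}^k\big((\neg p_j\lor\mathit{zero}_j)\land(\neg q_j\lor\mathit{one}_j)\big),\\
\psi_k&=\big(\neg\mathit{first}\lor(\neg\mathit{last}\ \mathsf U\ \mathit{falsified})\big)\ \mathsf U\ \mathit{stop}.
\end{aligned}$$
The intended traces list some CNFs and later show an assignment. The formula $\psi_k$ says that this assignment satisfies none of them.

Let $\psi'_k$ be the safe formula obtained from $\psi_k$ by replacing every until with a weak until. Finally, let
$$\chi_k=\psi_k\lor\mathsf F\big(\mathit{stop}\land(\neg\mathit{show}\ \mathsf U\ (\neg\mathit{show}\land\neg\mathit{inc}))\big).$$
Here $\mathit{inc}$ says that a counter, held in $k$ fresh propositions, increases by one in the next step without overflow. That is, bit $1$ flips, bit $j+1$ flips iff bit $j$ goes from $1$ to $0$, and bit $k$ does not go from $1$ to $0$.

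All three formulas are pure future and have size $O(k)$. Once negations are pushed to the propositions, $\psi_k$ and $\chi_k$ are syntactically cosafe.

The first consequence is unconditional: Theorem 1 needs both cosafety and an exponentially long window. Call $\Lambda\subseteq\Sigma^\omega$ a *test set* for a window $x$ if, for all $u$, the word $ux$ is good whenever $uw\models\phi$ for all $w\in\Lambda$.

**Proposition 2.** *For $\chi_k$, there is a window of length $2^{k-1}$ all of whose test sets have at least $2^k$ elements. For $\psi'_k$, there are such windows of every length.*

The next theorem applies to arbitrary algorithms. Its proof uses the variable splitting of Williams (2005) and the rollback technique for dynamic problems (Abboud and Vassilevska Williams 2014).

**Theorem 5.** *Assume SETH. Fix $0<\varepsilon<1$ and an integer $C\ge1$, and let $\tau(k,t)=2^{(1-\varepsilon)k}\log^C(t+1)$. Even with $O(2^{Ck})$ extra time for preprocessing, no algorithm does any of the following for all $k$:*

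1. *monitor the syntactically cosafe formula $\chi_k$ offline, with delay $2^{k-1}$, in time $O(t\,\tau(k,t))$;*
2. *monitor the good prefixes of the safe formula $\psi'_k$ offline, with delay $2^{Ck}$, in time $O(t\,\tau(k,t))$;*
3. *monitor the intentionally cosafe formula $\psi_k$ online, with delay $2^{Ck}$, spending time $O(\tau(k,t))$ on the $t$-th event for every $t$.*

Item 2 shows that an exponential delay does not by itself make monitoring cheap. The upper bounds of Sections 3 and 4 depend on cosafety.

## 6 Conclusions and Future Work

Intentionality makes trace-checking exact, but it is not needed for trace-checking with bounded delay. Every (co)safe formula has such an offline monitor, linear in the trace and at most quadratic in the formula. Stratified (co)safe formulas also have an online monitor whose amortized cost is polynomial in $n$ and $\log t$. Under SETH, its delay $2^{O(n)}$ is optimal up to the constant in the exponent.

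These delays are worst-case guarantees and are large. In practice, the lasso test should be run alongside the test for informative prefixes, which is sound for every formula and may answer much sooner.

We do not know whether Theorem 4 extends to arbitrary nesting of past and future, or whether its factor $\log t$ can be removed. It is also open whether the delay in Theorem 3 can be reduced to $2^{O(n)}$.

## A Proofs of theorems

**Proof of Lemma 1.** Let $p=y\cdot p_0$ and $q=y\cdot q_0$. Associate with each of the $4^n+1$ suffixes $\gamma$ of $y''$ the pair $(\gamma\cdot p_0,\gamma\cdot q_0)$. Two of these pairs coincide. Hence $y=\alpha\beta\gamma$, where $y'$ is a prefix of $\alpha$, the word $\beta$ is nonempty, and
$$\beta\gamma\cdot p_0=\gamma\cdot p_0,\qquad\beta\gamma\cdot q_0=\gamma\cdot q_0 .$$
Let $z=\mathrm{tp}(\alpha\beta^\omega)$. Then $z\in y'\cdot Q$.

Suppose that $u\cdot p\in V$. For every $k\ge0$, we have $u\alpha\beta^k\gamma\cdot p_0=u\cdot p\in V$, so $u\alpha\beta^k$ is not good. Therefore no prefix of $u\alpha\beta^\omega$ is good. Since $\phi$ is cosafe, this word violates $\phi$, that is, $u\cdot z\in V$. Thus $p\preceq z$, and the same argument gives $q\preceq z$. ∎

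**Proof of Theorem 1.** For $0\le h\le n$, let $x_h$ be the prefix of $x$ of length $(n-h)4^n$. We show by induction that every nonempty $P\subseteq x\cdot Q$ with $|P|\le2^h$ has an upper bound in $x_h\cdot Q$, which for $h\ge1$ is the type of a lasso of $x$.

The case $h=0$ is trivial. If $|P|\le2^{h+1}$, write $P$ as the union of two nonempty sets, possibly equal, of size at most $2^h$. They have upper bounds in $x_h\cdot Q$. Apply Lemma 1 to these bounds, with $y=x_h$ and $y'=x_{h+1}$.

Since $|x\cdot Q|\le2^n$, the case $h=n$ gives the lasso $\lambda$. The two implications are (1).

To compute $Q$, we test for each set of subformulas whether exactly those subformulas can hold. By Proposition 1, this takes time $2^{O(n)}$ in total. Next, consider the graph on $Q\times Q$ with edges $(p,q)\to(a\cdot p,a\cdot q)$ for $a\in\Sigma$. We have $p\not\preceq q$ iff $(p,q)$ reaches $V\times(Q\setminus V)$. This graph has size $2^{O(n)}$. Finally, we compute $x\cdot Q$ and try all $z\in Q$, again in time $2^{O(n)}$. ∎

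**Proof of Lemma 2.** Introduce a fresh proposition $[\theta]$ for each pure past subformula $\theta$. For a finite or infinite word $w$, let $\hat w$ be obtained by adding $[\theta]$ wherever $\theta$ holds. This takes time $O(n)$ per letter, from left to right.

An infinite word over the extended alphabet has the form $\hat w$ iff it meets the following constraints:

- at all positions, the evident equivalences for propositions and Boolean connectives;
- at position $0$, the formulas $\neg[\mathsf Y\theta]$ and $[\theta\,\mathsf S\,\theta']\leftrightarrow[\theta']$;
- at all positions, $\mathsf X[\mathsf Y\theta]\leftrightarrow[\theta]$ and $\mathsf X[\theta\,\mathsf S\,\theta']\leftrightarrow\big(\mathsf X[\theta']\lor(\mathsf X[\theta]\land[\theta\,\mathsf S\,\theta'])\big)$.

The failure of some constraint is expressed by a syntactically cosafe formula $\mathit{err}$ of size $O(n)$. Let $\hat\phi=\phi'\lor\mathit{err}$, where $\phi'$ is obtained from $\phi$ by replacing each maximal pure past subformula $\theta$ with $[\theta]$. Then $\hat w\models\hat\phi$ iff $w\models\phi$.

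Every infinite extension of $\hat u$ either satisfies $\mathit{err}$ or has the form $\widehat{uw}$. Conversely, every word $\widehat{uw}$ extends $\hat u$. Hence $\hat u$ is good iff $u$ is good. Finally, a model of $\hat\phi$ either satisfies $\mathit{err}$ or equals $\hat w$ for a model $w$ of $\phi$. In both cases, it has a good prefix. ∎

**Proof of Theorem 2.** By Lemma 2, assume that $\phi$ is pure future, and use Figure 1. By (1), a verdict $\top$ is correct. If $\sigma$ has a good prefix of length at most $|\sigma|-L$, then $|\sigma|\ge L$ and $u$ is good, so (1) shows that the verdict is $\top$. The computations of Theorem 1 take time at most $L$, and are performed only if $L\le|\sigma|$. The trace-check takes time $O(n|\sigma|)$. ∎

**Proof of Lemma 3.** We process the subformulas bottom-up, while shrinking the list. We maintain two invariants for each processed subformula:

- its truth values at the positions of $u$ are the same in all remaining words $u\lambda$, and have been computed once;
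- its truth values at the positions of $\lambda$ have been computed for each remaining word $u\lambda$.

Propositions and Boolean connectives are immediate.

Suppose that $\theta$ has a past modality at the top. Its values on $u$ follow from those of its operands on $u$, by one forward pass. Its values on each $\lambda$ are obtained by continuing that pass.

Suppose that $\theta$ has a future modality at the top. Its values on $\lambda$ depend only on those of its operands on $\lambda$. Its values on $u$ depend on those of its operands on $u$ and on one further bit. This bit is the value, at the first position of $\lambda$, of $\theta'$ if $\theta=\mathsf X\theta'$, and of $\theta$ itself if $\theta$ is an until. We keep the entries with the more frequent value of this bit, and make one backward pass over $u$.

The list shrinks by a factor of at most $2$ for each subformula, and the passes over $u$ take time $O(n|u|)$ in total.

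It remains to represent the values on $\lambda=\alpha\beta^\omega$, which we do as in path checking (Markey and Schnoebelen 2003). The values of the $j$-th subformula have period $|\beta|$ from position $|\alpha|+j|\beta|$ of $\lambda$ on. Indeed, Boolean connectives and future modalities do not postpone periodicity, and $\mathsf Y$ postpones it by one position. Over one period of its operands, the value of an $\mathsf S$-formula is transformed by a constant map or by the identity, so $\mathsf S$ postpones periodicity by at most one period. Each entry therefore costs time $\mathrm{poly}(n,D)$. ∎

**Proof of Theorem 3.** Build a Büchi automaton for $\neg\phi$ with at most $M=2^{O(n)}$ states. Delete the states from which no word is accepted. A finite word is then not good iff it labels a path from an initial state. By cosafety, every word labeling an infinite path from an initial state violates $\phi$, whether or not the path is accepting.

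Let $D=M^n$, and let $L>D$ be fixed below. If $|\sigma|<L$, return $?$. Otherwise, write $\sigma=ux$ with $|x|=D$. Let $C$ be the set of states from which some path is labeled by $x$, and fix one such path for each of them. Call a state *genuine* if it is reachable on $u$ from an initial state. Then $\sigma$ is good iff $C$ contains no genuine state. We will not compute the genuine states.

For each tuple in $C^n$, follow its $n$ paths simultaneously. Among the $D+1$ tuples of states visited, two coincide. This gives a lasso $\lambda$ of $x$ that labels an infinite path from each state of the tuple. If the tuple contains a genuine state, then $u\lambda\not\models\phi$.

While $C$ is nonempty, apply Lemma 3 to the list of these lassos, indexed by $C^n$.

- If the common truth value is false, then $u$ is not good. Return $?$.
- If it is true, let $C'$ be the set of states occurring in the retained tuples. None of them is genuine. Moreover, $|C'|^n\ge|C|^n/2^n$, so $|C'|\ge|C|/2$. Remove $C'$ from $C$.

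If $C$ becomes empty, return $\top$. This verdict is correct because no genuine state is ever removed. If $u$ is good, the first case never occurs, and the verdict is $\top$.

There are at most $\log_2M+1=O(n)$ iterations, so the time is $O(n^2|u|)+2^{O(n^2)}$. Choose $L=2^{O(n^2)}$ to bound the second term. The time is then $O(n^2|\sigma|)$, and the delay is $L$. ∎

**Proof of Lemma 4.** We first construct the set $E$ of line 3. Consider any nonempty set of types $q$, each satisfying $|{\downarrow}q\cap H|>|H|/2$. By averaging, some $e\in H$ lies below more than half of them. Since $|Q|<2^m$, at most $m$ greedy choices cover all such types.

The request $c$ is one of these types, because $\emptyset\ne H\subseteq{\downarrow}c$. Hence a returned set ${\uparrow}E$ contains $c$. It is contained in $B$, because $E\subseteq B$ and $B$ is upward closed.

The procedure maintains the invariant $B\cap{\downarrow}c\subseteq C$. New requests preserve it because they descend, and line 2 clearly preserves it. Line 4 preserves it because $e\notin B$ implies $B\cap{\downarrow}e=\emptyset$. After line 1 has been passed, we thus have $c\in C$, so $C$ is never empty.

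Every update at least halves $C$. In line 2, this holds because $c\notin H$. In line 4, it holds because $e\in H$. Therefore $C$ takes at most $m$ values.

Consider two consecutive executions of line 3 with the same $C$, and with sets $H$ and $H'$. The first was followed by the return of ${\uparrow}E$ and by a request $c'\preceq c$ outside ${\uparrow}E$. Hence $H'=H\cap{\downarrow}c'$, and the choice of $E$ gives $|H'|\le|H|/2$. So line 3 is executed at most $m$ times for each value of $C$.

In total, line 3 is executed at most $m^2$ times. There are thus at most $m^2$ returned sets, $m^2+1$ requests, and $m^3+m^2+1$ queries. Given the table of $\preceq$, all other work is polynomial in $|Q|$ and $m$. ∎

**Proof of Lemma 5.** We use induction on $\ell$. For $\ell=0$, we have $i_0=s$ and $c(s,s)=z_s$, so the claim is immediate.

Let $\ell\ge1$, and consider one iteration of the while loop. We have $s\le r\le i<r+b^{\ell-1}\le s+b^\ell$. The set $B$ is upward closed by monotonicity, and for all $j\ge r$,
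$$c(s,j)\in W\iff c(r,j)\in B .$$

Each recursive call meets the hypotheses of the lemma. By induction, every round $j$ that it leaves behind satisfies $c(r,j)\in W'\subseteq B$, and hence $c(s,j)\in W$.

If a recursive call fails in round $i$, then $i<r+b^{\ell-1}$ and $c(r,i)\notin W'$. Together with (2), this makes the next request legal. The guard rejects it exactly when $c(s,i)\notin W$.

By Lemma 4, the repeat loop makes finitely many requests. The iteration therefore either returns *fail* in the first round with $c(s,i)\notin W$, or ends on entering round $r+b^{\ell-1}$ without having passed such a round. The claim follows by considering the successive iterations. ∎

**Proof of Lemma 6.** Before round $0$, the monitor only stores the events. Let $T$ be the last round reached within $t$ events, so that $(T+1)L\le t$. We compute $Q$ and $\preceq$ in round $0$. These computations and those of the types $z_i$ take time $O(t)$ in total. This settles the case $T=0$, so let $T\ge1$.

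The main loop calls level $\ell\ge1$ in round $b^{\ell-1}$. The highest level used, say $h$, therefore satisfies $b^{h-1}\le T$. For $1\le\ell\le h$, let $G_\ell$ be the number of guards started by calls of level $\ell$, and put $G_{h+1}=0$.

By Lemma 4, there are at most $1+m^2G_{\ell+1}$ calls of level $\ell$. A guard of level $\ell$ that is not the first of its call is started on entering a round that is a positive multiple of $b^{\ell-1}$. There is at most one such guard for each such round. Hence
$$G_\ell\le1+m^2G_{\ell+1}+\frac{T}{b^{\ell-1}}\le m^2G_{\ell+1}+\frac{2T}{b^{\ell-1}} .$$
Since $b=2m^2$, downward induction gives $G_\ell\le4T/b^{\ell-1}$.

A guard of level $\ell$ involves $O(m^3)$ queries and requests. Each needs a trace-check of fewer than $b^\ell$ blocks and at most one membership test. Including its internal work, the guard thus costs $O(m^3nLb^\ell)$. The whole level costs
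$$O(m^3\,n\,b\,LT)=O(n^6t).$$
The $O(m^2T)$ calls of level $0$ cost $O(L)$ each. Since $h=O(\log t)$, the bound follows. ∎

**Proof of Theorem 4.** By Lemma 5, the monitor in Figure 3 outputs $\top$ from the first round with $c(0,i)\notin V$. By Section 4.1, it is a monitor with delay $2L$. Lemmas 2 and 6 complete the proof of the first statement.

For the second statement, we do not store $Q$ or $\preceq$. Membership in $Q$ is decidable in polynomial space by Proposition 1. So is $\preceq$, by Savitch's theorem applied to the graph in the proof of Theorem 1.

A guard represents $C$ by the list of its at most $m$ updates, and a certificate ${\uparrow}E$ by $E$. Membership in $C$ and $H$, the cardinalities in Figure 2, and the greedy choice of $E$ are computed by nested loops over types. The type $z_i$ is found by trying all $z$ against all $q$, with one backward pass over the window for each pair.

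Each of these operations uses $\mathrm{poly}(n)$ space besides a pointer to the window, and hence time $2^{\mathrm{poly}(n)}$. Enlarging $L$ to $2^{\mathrm{poly}(n)}$ therefore leaves the proof of Lemma 6 unchanged. A trace-check stores $O(n)$ bits and a constant number of positions. The recursion has $O(\log t)$ frames, each of $\mathrm{poly}(n)+O(\log t)$ bits. ∎

**The encoding used in Section 5.** Encode a clause over the variables $v_1,\dots,v_k$ by the letter that contains $p_j$ iff $v_j$ is one of its literals, and $q_j$ iff $\neg v_j$ is. Encode a CNF with at least one clause by the sequence of its clauses, adding $\mathit{first}$ to the first and $\mathit{last}$ to the last. Given a list of CNFs, let $u$ be the concatenation of their encodings, followed by the letter $\{\mathit{stop}\}$.

An infinite word *shows* $a\in\{0,1\}^k$ if $\mathit{show}$ occurs in it and, at its first occurrence, $p_j$ holds iff $a_j=1$.

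*Claim.*

(a) If $w$ shows $a$, then each of $\psi_k$ and $\psi'_k$ holds on $uw$ iff $a$ satisfies no CNF in the list.

(b) If $w$ shows no assignment, then $uw$ satisfies $\psi'_k$ and $\chi_k$.

(c) If all the CNFs are unsatisfiable, then $u$ is good for $\psi'_k$ and for $\chi_k$.

(d) If some CNF is satisfiable, then no word $u\,\emptyset^d$ is good for $\psi'_k$. Moreover, $u\xi$ is not good for $\chi_k$, where $\xi$ lists the counter values $1,\dots,2^{k-1}$ and contains no other propositions.

*Proof.* If $w$ shows $a$, then $\mathit{falsified}$ holds at a clause of $u$ iff $a$ falsifies that clause. The formula $\neg\mathit{last}\ \mathsf U\ \mathit{falsified}$ then holds at the start of a CNF iff $a$ falsifies one of its clauses. The markers $\mathit{last}$, $\mathit{stop}$, and $\mathit{show}$ all occur, so the weak and strong untils agree at these positions. This proves (a).

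If $\mathit{show}$ never occurs, the weak versions of $\mathit{one}_j$ and $\mathit{zero}_j$ hold everywhere, and so does $\psi'_k$. Also, the counter cannot increase forever, so the second disjunct of $\chi_k$ holds. This proves (b), and (c) follows from (a) and (b).

For (d), append a letter that shows a satisfying assignment, followed by $\emptyset^\omega$, and apply (a). In the case of $\chi_k$, give that letter the counter value $2^{k-1}+1$, so that the second disjunct is false too. ∎

**Proof of Proposition 2.** Use the window $\xi$ for $\chi_k$, and the window $\emptyset^d$ for $\psi'_k$. If $|\Lambda|<2^k$, some assignment $a$ is shown by no word of $\Lambda$. Let $u$ encode one CNF whose only solution is $a$. By (a) and (b), the formula holds on $uw$ for all $w\in\Lambda$. By (d), $\Lambda$ is not a test set. ∎

**Proof of Theorem 5.** We first check that $\psi_k$ is intentionally cosafe, using the stuttering extension of Abadi and Lamport (1991). Let $\sigma$ be a nonempty good prefix with last letter $e$, so that $\sigma e^\omega\models\psi_k$. All positions of $\sigma e^\omega$ from $|\sigma|-1$ on have the same suffix. Hence every until that holds at a position of $\sigma$ has a witness in $\sigma$. Since $\psi_k$ uses only literals, $\land$, $\lor$, and $\mathsf U$, structural induction shows that $\sigma$ is informative.

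Let $K=C+3$. Consider a CNF $\Phi$ with $\mu\ge1$ clauses and, after padding, $N=Kk$ variables. Each assignment to the first $(K-1)k$ variables leaves a CNF in the remaining $k$ variables: we delete false literals and replace satisfied clauses with $v_1\lor\neg v_1$. Let $u$ encode the list of these CNFs. Then $|u|=\mu2^{(K-1)k}+1$, and $\Phi$ is satisfiable iff some CNF in the list is.

For item 1, run the monitor on $u\xi$. For item 2, run it on $u\,\emptyset^d$, where $d=2^{Ck}$. By (c) and (d), the verdict is $\top$ iff $\Phi$ is unsatisfiable. The total time is $2^{(K-\varepsilon)k}\,\mathrm{poly}(N,\mu)$.

For item 3, feed $u$ to the monitor, within the same time bound. Then, for each $a\in\{0,1\}^k$, do the following:

1. Feed the monitor a letter showing $a$, followed by $2^{Ck}$ empty letters, and record all memory writes.
2. Read the verdict. By (a), it is $\top$ iff $a$ satisfies no CNF in the list.
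3. Undo the recorded writes.

These experiments decide whether $\Phi$ is satisfiable. By the worst-case bound per event, together they take time $2^{(C+2)k}\,\mathrm{poly}(N,\mu)=2^{(K-1)k}\,\mathrm{poly}(N,\mu)$.

In all three cases, satisfiability is decided in time $2^{(1-\varepsilon/K)N}\,\mathrm{poly}(N,\mu)$. The constant $\varepsilon/K$ does not depend on the clause width, which contradicts SETH. ∎
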